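# Reaction networks and the robustness of multilevel Schwarz preconditioners for symmetric reaction-diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Schwarz preconditioners with cell-wise solvers for an interior penalty discretization of symmetric reaction-diffusion systems. We assume uniform meshes of the unit square or cube, unit diffusion and a sufficiently large penalty. For coarsening ratio two, the worst two-level condition number over all nonnegative space-dependent rates has order $\min\{\chi^2,h^{-2}\}$, where $\chi$ depends only on the list of reactions. If all $G$ groups may exchange, $\chi$ has order $G$, and every connected exchange network has $\chi^2\ge (G-1)/2$. Once $\chi$ is large enough, the rediscretized V-cycle with a given number of block Jacobi steps diverges for fixed smooth rates, fine meshes and sufficiently strong reaction. With continuous coarse spaces, we find the sharp worst case for every cycle index, and three recursive calls recover the two-level order.

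MSC: 65N55, 65N30, 65F08

## 1. Introduction

In this paper, we determine how the set of possible reactions affects Schwarz preconditioners that solve a full reaction-diffusion system on each mesh cell. Lucero Lorca and Kanschat [14] analyze such preconditioners for an interior penalty discretization of $G$ diffusing groups coupled by exchange terms. The reaction matrix is singular, and its kernel is called the inertial subspace.

If the rates vary in space and may vanish, this subspace changes from place to place, as in the last experiment of [14]. A coarse cell then combines reactions that never act at the same point. The stable decomposition in [14, Lemma 3.3] has a constant $O(H^2/h^2)$ regardless of the rates. Its proof splits the reaction energy orthogonally between coarse cell averages and the remainder. This is valid for rates that are constant on coarse cells, but not in general. We ask for the worst case over all rates, given only the list of reactions.

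For pure diffusion, nonoverlapping Schwarz methods are analyzed in [8, 9]. Kolev, Xu and Zhu [11] treat a scalar reaction coefficient that is piecewise constant on the coarsest mesh. Scalar coefficient-weighted interpolants appear there and in [16]. Level-dependent losses caused by discrete Sobolev inequalities are familiar from jump coefficients and unresolved boundaries [4, 12]. For singular couplings, the standard tool is a decomposition of the kernel [13]. It is applied to two coupled fields in [6], and several penalties are studied in [3]. We know of no sharp estimate for arbitrary rates that tracks the network or the number of groups.

Our analysis rests on a constant $\chi$ related to the scaled projection bounds of Stewart and Todd [17, 18]. We combine the convex hull property of weighted least squares [2] with the Gaussian proof of the little Grothendieck theorem [15]. The closest result on divergence is due to Wong [20], for a one-dimensional finite volume scheme with a diffusion jump. The mechanism, an energy that doubles under prolongation and is hardly smoothed, also operates here. In our example the diffusion is constant and the reactions force the jump.

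Our main results, for the setting of section 2, are the sharp two-level estimate in Theorem 3.1 and the divergence in Theorem 3.2. Theorem 3.3 gives sharp bounds for a modified hierarchy. Section 2 introduces the problem and the constant $\chi$. Section 3 states the theorems and proves the upper bounds, and section 4 constructs the extremal examples.

## 2. Model problem

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. A *network* is a finite nonempty set $\mathcal B\subset\mathbb R^G\setminus\{0\}$. We consider

$$-\Delta u+\frac1\varepsilon\Sigma u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \Sigma(x)=\sum_{b\in\mathcal B}\sigma_b(x)\,bb^\top,$$

with $\varepsilon>0$ and *rates* $0\le\sigma_b\in L^\infty(\Omega)$. The *exchange network* of a graph on the groups consists of the vectors $e_g-e_{g'}$ for its edges $gg'$. The complete graph gives the system of [14] with unit diffusion. Constant diffusion coefficients $\eta_g$, with penalties scaled accordingly, reduce to our case on replacing each $b$ by $\operatorname{diag}(\eta_g)^{-1/2}b$.

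**Definition.** The *network constant* $\chi$ is the smallest number such that $|y|\le\chi|z|$ whenever $S\subset\mathcal B$ is linearly independent, $y\in\operatorname{span}S$, $z\in\mathbb R^G$, and $|b\cdot y|\le|b\cdot z|$ for all $b\in S$.

Clearly $1\le\chi<\infty$. For fixed $S$ and $z$, the admissible $y$ form a parallelotope, so $|y|$ is largest at a vertex. Hence there are an independent set $S=S_+\sqcup S_-$ and vectors $y,z\in Y:=\operatorname{span}S$ with

$$|y|=1,\qquad |z|=1/\chi,\qquad b\cdot y=\pm\, b\cdot z\quad\text{for } b\in S_\pm. \tag{2.1}$$

**Proposition 2.1.** *Let $\mathcal B$ be the exchange network of a connected graph on $G\ge2$ groups whose longest simple path has $G'$ vertices. Then*

$$\max\{(G-1)/2,\ G'^2/4\}\le\chi^2\le GG'.$$

*In particular, $G/2\le\chi\le G$ for the complete graph, and $\chi^2$ has order $G$ for a star.*

*Proof.* Independent sets are forests, and $y$ has mean zero on each tree $T$. Summing along paths in $T$ shows that the oscillation of $y$ on $T$ is at most $2\sqrt{G'}\,|z_T|$. The variance is at most a quarter of the squared oscillation, so $|y_T|^2\le GG'|z_T|^2$.

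Along a longest path, take

$$y_g=\cos\tfrac{(2g-1)\pi}{2G'},\qquad z_g=(-1)^g\tan\tfrac{\pi}{2G'}\,\sin\tfrac{(2g-1)\pi}{2G'},$$

and zero elsewhere. Consecutive differences of $y$ and $z$ have equal moduli, and $|y|/|z|=\cot(\pi/2G')\ge G'/2$.

Finally, take a spanning tree and a vertex $g_0$ whose branches have sizes $n_i\le G/2$. Let $z=e_{g_0}$. Assign the value $0$ to $g_0$ and an independent random sign to each branch, and subtract the mean to obtain $y$. Then $\mathbb E|y|^2=G-1-\sum n_i^2/G\ge(G-1)/2$. ∎

Other networks can be much worse. For a chain of three groups with diffusion coefficients $(N,1,N)$, the vectors $y=\sqrt N(1,0,-1)$ and $z=e_2$ give $\chi^2\ge2N$. For $\mathcal B=\{e_1\}\cup\{2e_g-e_{g+1}:g<G\}$, the vectors $y=(2^{g-1})_g$ and $z=e_1$ give $\chi\ge2^{G-1}$.

### 2.1. Discrete problem

For $0\le\ell\le L$, with $L\ge1$, let $\mathbb T_\ell$ be the uniform mesh of cubes of side $h_\ell=2^{-\ell}$, and put $h=h_L$. Let $W_\ell$ be the space of discontinuous $\mathbb Q_p^G$ functions, $p\ge1$. Let $X_\ell\subset W_\ell$ consist of the continuous $\mathbb Q_1^G$ functions that vanish on $\partial\Omega$. We identify forms with operators through the $L^2$ product, and write $A(v)$ for $(Av,v)$.

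Let $a_\ell$ be the symmetric interior penalty form of the Laplacian [1], with penalty term $J_\ell(v)=\delta h_\ell^{-1}\sum_F\|[v]\|_F^2$. We set

$$|v|_\ell^2=\sum_{\kappa\in\mathbb T_\ell}\|\nabla v\|_\kappa^2+J_\ell(v),\qquad s(v)=\frac1\varepsilon\int_\Omega\Sigma v\cdot v,\qquad A_\ell=a_\ell+s.$$

We assume that $\delta$ is large enough for $a_\ell(v)\ge\frac12|v|_\ell^2$. Then

$$a_\ell(v)=a_{\ell-1}(v)+J_{\ell-1}(v)\le3a_{\ell-1}(v)\qquad\text{for } v\in W_{\ell-1}. \tag{2.2}$$

Constants in $\lesssim$ and $\simeq$ depend only on $d,p,\delta$ and the smoother parameters below. They are independent of $G$, $\mathcal B$, the rates, $\varepsilon$ and $L$.

Put $\phi(t)=1+\log t$ for $d=2$ and $\phi(t)=t$ for $d=3$. Let $\omega$ be a cube of side $H$ made of cells of $\mathbb T_k$. Subscripts $\omega$ restrict norms and forms to the cells and faces inside $\omega$. A scalar piecewise $\mathbb Q_p$ function $\psi$ with mean zero on $\omega$ satisfies

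$$\|\psi\|_{L^\infty(\omega)}^2\lesssim H^{2-d}\phi(H/h_k)\,|\psi|_{k,\omega}^2. \tag{2.3}$$

This is the discrete Sobolev inequality [4], transferred to discontinuous functions by nodal averaging [10]. We also use the broken Friedrichs inequality [5]. If a box $\omega$ with sides comparable to $H$ has a face on $\partial\Omega$, then $\|v\|_\omega\lesssim H|v|_{k,\omega}$, with the boundary faces included.

## 3. Preconditioners

For a preconditioner $M$, we write $\lambda_{\min}$, $\lambda_{\max}$ and $\operatorname{cond}$ for the extreme eigenvalues of $MA_L$ and their ratio. Suprema are taken over all rates and all $\varepsilon>0$, for a fixed network and mesh. All our lower bounds use $C^\infty$ rates. The estimates involve the numbers

$$\beta_\ell=\min\{\chi^2\phi(h_\ell/h),\ h_\ell^{-2}\},$$

which satisfy $\beta_\ell\ge1$ and $\beta_\ell\simeq\beta_{\ell-1}$.

### 3.1. Schwarz preconditioners

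We split $W_\ell$ into cell blocks. We split $X_\ell$ into vertex blocks $\varphi_x\mathbb R^G$, where $\varphi_x$ is the hat function of the vertex $x$, with support $\omega_x$. Let $D_\ell$ be the block diagonal of $A_\ell$. By scaling,

$$D_\ell(u)\simeq h_\ell^{-2}\|u\|^2+s(u)\quad\text{on }W_\ell,\qquad D_\ell(u)\simeq h_\ell^{-2}\|u\|^2+\sum_x s(\varphi_xu(x))\quad\text{on }X_\ell. \tag{3.1}$$

The smoother consists of a fixed number $m$ of block Jacobi or symmetric block Gauss–Seidel steps. Jacobi steps are damped by a fixed factor $\vartheta$, with $\vartheta<1$ for cells and $\vartheta<2^{1-d}$ for vertices. Let $K_\ell$ be the error propagator of the $m$ steps, and put $R_\ell=(I-K_\ell^2)A_\ell^{-1}$. Each block has boundedly many neighbors, so standard estimates [19] give the following. The operator $K_\ell$ is $A_\ell$-self-adjoint, and for some fixed $k_0<1$,

$$\operatorname{spec}K_\ell\subset[-k_0,1),\qquad R_\ell^{-1}\simeq D_\ell. \tag{3.2}$$

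Let $Q_j$ be the $L^2$ projection onto the coarse space $W_j$, where $j<L$ and $H=h_j$. The additive and hybrid two-level preconditioners are

$$M_{\rm ad}=D_L^{-1}+A_j^{-1}Q_j,\qquad M_{\rm hy}=R_L+K_LA_j^{-1}Q_jK_L^\top.$$

The best stable decomposition constant is

$$C_V=\max_{v\neq0}\ \min_{u\in W_j}\frac{D_L(v-u)+A_j(u)}{A_L(v)}=\frac1{\lambda_{\min}(M_{\rm ad}A_L)}.$$

**Theorem 3.1.** *For every network,*

$$\sup C_V\simeq\min\Big\{\chi^2\,\frac{H^2}{h^2}\,\phi\Big(\frac Hh\Big),\ h^{-2}\Big\}.$$

*For $H=2h$, both $M_{\rm ad}$ and $M_{\rm hy}$ satisfy $\sup\operatorname{cond}\simeq\min\{\chi^2,h^{-2}\}$.*

Thus, for $H=2h$ and a fixed network, the two-level methods are robust for arbitrary rates. For the system of [14], their worst case has order $\min\{G^2,h^{-2}\}$.

### 3.2. Application to the discrete problem

We replace the cell average by a mean weighted with the matrix $\Sigma$.

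**Lemma 3.1.** *Let $\omega$ be a cube of side $H$ made of cells of $\mathbb T_L$. For each $v\in W_L$ there is $c\in\mathbb R^G$ with*

$$s_\omega(c)\le s_\omega(v),\qquad H^{-2}\|v-c\|_\omega^2\lesssim\chi^2\phi(H/h)\,|v|_{L,\omega}^2.$$

*Proof.* Let $\bar v$ be the mean of $v$ on $\omega$, and put $w_b=\int_\omega\sigma_b$. Discard the reactions with $w_b=0$, and let $Z$ be the span of the others. Define

$$t_b=\frac1{w_b}\int_\omega\sigma_b\,b\cdot(v-\bar v),$$

and let $y\in Z$ minimize $\sum_bw_b(b\cdot y-t_b)^2$. Then $c=\bar v+y$ minimizes $s_\omega(v-c)$ over all constants. By orthogonality, $s_\omega(c)\le s_\omega(v)$.

By Cramer's rule and the Cauchy–Binet formula [2], $y$ is a convex combination of vectors $y_S$. Here $S$ ranges over the bases of $Z$ among the remaining reactions, and $y_S\in Z$ solves $b\cdot y_S=t_b$ for $b\in S$. It therefore suffices to bound each $y_S$.

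Let $(\psi_k)$ be a $|\cdot|_{L,\omega}$-orthonormal basis of the scalar finite element functions with mean zero on $\omega$. By (2.3),

$$\sum_k\psi_k(x)^2\le\Phi:=CH^{2-d}\phi(H/h)\qquad\text{on }\omega.$$

Write $v-\bar v=\sum_k\psi_kz_k$ with $z_k\in\mathbb R^G$, so that $\sum_k|z_k|^2=|v|_{L,\omega}^2$. Then $t_b=\sum_k\theta_{bk}\,b\cdot z_k$, where $\theta_{bk}=w_b^{-1}\int_\omega\sigma_b\psi_k$. By Jensen's inequality, the vector $\theta_b=(\theta_{bk})_k$ satisfies $|\theta_b|^2\le\Phi$.

Let $\xi$ be a standard Gaussian vector and put $z_\xi=\sum_k\xi_kz_k$. Define $y_\xi\in Z$ by

$$b\cdot y_\xi=|\theta_b|\operatorname{sign}(\theta_b\cdot\xi)\ b\cdot z_\xi\qquad\text{for } b\in S.$$

The definition of $\chi$ gives $|y_\xi|\le\chi\sqrt\Phi\,|z_\xi|$. Since $\mathbb E\big[|\theta_b|\operatorname{sign}(\theta_b\cdot\xi)\,\xi\big]=\sqrt{2/\pi}\,\theta_b$, we have $y_S=\sqrt{\pi/2}\ \mathbb E\,y_\xi$. Hence

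$$|y|^2\le\tfrac\pi2\chi^2\Phi\ \mathbb E|z_\xi|^2=\tfrac\pi2\chi^2\Phi\,|v|_{L,\omega}^2.$$

Together with $\|v-\bar v\|_\omega^2\le H^d\Phi|v|_{L,\omega}^2$, this proves the claim. ∎

**Lemma 3.2 (Stable decomposition).** *For $v_L=v\in W_L$ there are $v_\ell\in X_\ell$, $0\le\ell<L$, such that*

$$h_\ell^{-2}\|v-v_\ell\|^2+A_\ell(v_\ell)\lesssim\beta_\ell A_L(v)\qquad(0\le\ell<L),$$

$$D_\ell(v_\ell-v_{\ell-1})\lesssim\beta_\ell A_L(v)\qquad(1\le\ell\le L).$$

*For $\ell<L$, the second bound holds for both kinds of blocks.*

*Proof.* If $\beta_\ell=h_\ell^{-2}$, put $c_x=0$ at all vertices of $\mathbb T_\ell$. Otherwise, take $c_x$ from Lemma 3.1 on $\omega_x$ at interior vertices, and $c_x=0$ at boundary vertices. Lemma 3.1, the Friedrichs inequality and the bounded overlap of the patches give

$$\sum_x\Big(h_\ell^{-2}\|v-c_x\|_{\omega_x}^2+s_{\omega_x}(c_x)\Big)\lesssim\beta_\ell A_L(v). \tag{3.3}$$

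Set $v_\ell=\sum_x\varphi_xc_x$. By convexity, the left side of (3.3) bounds $h_\ell^{-2}\|v-v_\ell\|^2+s(v_\ell)$. On a cell $\kappa$, we have $\|\nabla v_\ell\|_\kappa\lesssim h_\ell^{-1}\max\|c_x-c_{x'}\|_\kappa$, with the maximum over its vertices. So (3.3) also bounds $a_\ell(v_\ell)=\|\nabla v_\ell\|^2$. This proves the first estimate and, by (3.1), the second for cell blocks.

For vertex blocks, $v_{\ell-1}(x)$ is a convex combination of values $c_{x'}$ of level $\ell-1$ whose patches contain $\omega_x$. Each $x'$ occurs for at most $3^d$ vertices $x$. Thus (3.3), on levels $\ell$ and $\ell-1$, bounds $\sum_xs_{\omega_x}\big(c_x-v_{\ell-1}(x)\big)$, and (3.1) applies. ∎

Taking $u=v_j$ gives $C_V\lesssim(H/h)^2\beta_j$, the upper bound in Theorem 3.1. For $H=2h$, (2.2) and $A_L\le2D_L$ give $\lambda_{\max}(M_{\rm ad}A_L)\lesssim1$.

### 3.3. Multigrid preconditioners

We consider two hierarchies of spaces $V_\ell$, both with $V_L=W_L$ and forms $A_\ell$.

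- The *rediscretized* hierarchy of [14] has $V_\ell=W_\ell$. We use it with the V-cycle, $\gamma=1$.
- The *Galerkin* hierarchy has $V_\ell=X_\ell$ for $\ell<L$, so all forms are restrictions of $A_L$, which we call $A$. Continuous coarse spaces for such discretizations are used in [7]. We allow any cycle index $\gamma\ge1$.

With $Q_\ell$ now the projection onto $V_\ell$, the cycle is defined by $M_0=A_0^{-1}$ and

$$M_\ell=R_\ell+K_\ell\widetilde M_{\ell-1}Q_{\ell-1}K_\ell^\top,\qquad \widetilde M_\ell=\big(I-(I-M_\ell A_\ell)^\gamma\big)A_\ell^{-1}.$$

When $\chi h\le1$, we write $\Lambda=1+\log\frac1{\chi h}$.

**Theorem 3.2.** *Consider the rediscretized V-cycle.*

*(a) For every network,*

$$\max_{0\le j<L}\beta_j\ \lesssim\ \sup\frac1{\lambda_{\min}}\ \lesssim\ \sum_{\ell=1}^L\beta_\ell.$$

*If $\chi h\le1$, both sides have order $(\chi^2/h)^{2/3}$ for $d=3$. For $d=2$, they have orders $\chi^2\Lambda$ and $\chi^2\Lambda^2$.*

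*(b) Let the smoother be block Jacobi, damped or undamped, and let $0<\alpha<1$. There is $\chi_0=\chi_0(\alpha,d,p,\delta,m,\vartheta)$ with the following property. Every network with $\chi\ge\chi_0$ has $C^\infty$ rates, independent of $h$ and $\varepsilon$, and a constant $c>0$, such that*

$$\liminf_{\varepsilon\to0}\lambda_{\max}\ge c\,h^{-\alpha}\qquad\text{for all large }L.$$

*The same holds with rates that are constant on each half of $\Omega$.*

In case (b), the V-cycle iteration diverges once $h$, and then $\varepsilon$, are small enough. By Proposition 2.1, this happens for every connected exchange network with sufficiently many groups.

**Theorem 3.3.** *For the Galerkin hierarchy and $\chi h\le1$, the order of $\sup\operatorname{cond}$ is given by the following table. For $\chi h\ge1$, it is $h^{-2}$.*

| | $\gamma=1$ | $\gamma=2$ | $\gamma\ge3$ |
|---|---|---|---|
| $d=2$ | $\chi^2\Lambda^2$ | $\chi^2$ | $\chi^2$ |
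| $d=3$ | $(\chi^2/h)^{2/3}$ | $\chi^2\Lambda$ | $\chi^2$ |

For $\gamma=3$, the number of block solves per cycle is proportional to the number of fine cells. The proofs use a variational description of the cycle, in the spirit of [19, 21].

**Lemma 3.3.** *For $u,v\in V_\ell$, put $r_\ell(v,u)=R_\ell^{-1}(v-K_\ell u)$. Then*

$$M_\ell^{-1}(v)=\min_{u\in V_{\ell-1}}\big[r_\ell(v,u)+\widetilde M_{\ell-1}^{-1}(u)\big], \tag{3.4}$$

$$r_\ell(v,u)+A_\ell(u)=r_\ell(u,v)+A_\ell(v), \tag{3.5}$$

$$D_\ell(v-u)\lesssim r_\ell(v,u)+r_\ell(u,v)\lesssim D_\ell(v-u)+A_\ell(u). \tag{3.6}$$

*Proof.* Formula (3.4) is the usual expression for the inverse of an additive preconditioner. Take an $A_\ell$-orthonormal eigenbasis of $K_\ell$. On an eigenvalue $k$, the form $R_\ell^{-1}$ has weight $(1-k^2)^{-1}$. Both sides of (3.5) then equal $(u^2-2kuv+v^2)/(1-k^2)$.

The left inequality in (3.6) follows from (3.2) and

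$$(I+K_\ell)(v-u)=(v-K_\ell u)-(u-K_\ell v).$$

For the right one, write $v-K_\ell u=(v-u)+(I-K_\ell)u$ and $u-K_\ell v=K_\ell(u-v)+(I-K_\ell)u$. Then use $(1-k)^2/(1-k^2)\lesssim1$. ∎

Two consequences of (3.1), (3.5) and (3.6) will be used repeatedly:

$$A_\ell(v)\le r_\ell(v,u)+A_\ell(u),\qquad h_\ell^{-2}\|v-u\|^2\lesssim r_\ell(v,u)+A_\ell(u). \tag{3.7}$$

*Proof of the remaining upper bounds.* For the functions of Lemma 3.2, (3.6) gives

$$r_\ell(v_\ell,v_{\ell-1})+r_\ell(v_{\ell-1},v_\ell)\lesssim\beta_\ell A_L(v).$$

Inserting them in (3.4) proves the upper bound in Theorem 3.2(a), since $v_0=0$. Using only level $L$ gives $1/\lambda_{\min}\lesssim\beta_L$ for $M_{\rm hy}$ with $H=2h$. For that method, (2.2) and (3.7) give $\lambda_{\max}\le3$.

In the Galerkin case, (3.4) and (3.5) yield

$$(M_\ell^{-1}-A)(v)=\min_u\big[r_\ell(u,v)+(\widetilde M_{\ell-1}^{-1}-A)(u)\big].$$

For $e\in[0,1)$ we have $e^\gamma/(1-e^\gamma)\le\gamma^{-1}e/(1-e)$. By induction, $M_\ell^{-1}\ge A$ and $0\le\widetilde M_\ell^{-1}-A\le\gamma^{-1}(M_\ell^{-1}-A)$. Hence $\lambda_{\max}\le1$ and

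$$\frac1{\lambda_{\min}}\lesssim\sum_{k=0}^{L-1}\gamma^{-k}\beta_{L-k},\qquad \beta_{L-k}=\chi^2\min\{\phi(2^k),\,4^{-k}n^2\},\qquad n=\frac1{\chi h}.$$

Evaluating these sums gives the stated orders. ∎

## 4. Extremal examples

Take $S_\pm$, $Y$, $y$ and $z$ from (2.1), and set $\sigma_b=0$ for $b\notin S$. All our operators then preserve $Y$-valued functions, and we work only with these. We let $\varepsilon\to0$ on a fixed mesh, so constants in $O(\varepsilon)$ may depend on the mesh, the network and the rates.

Testing with a function supported in one fine cell shows that $\lambda_{\max}\gtrsim1$ for all our methods. Lower bounds for $1/\lambda_{\min}$ therefore also bound $\operatorname{cond}$ from below.

### 4.1. Localized reactions

Fix levels $0\le j\le i<L$. In each cell of $\mathbb T_j$, mark one cell of $\mathbb T_i$. Choose two children of each marked cell, and call a central fine cell of the first $\kappa_+$ and of the second $\kappa_-$. For $b\in S_\pm$, let $\sigma_b$ be smooth, positive in the interior of the cells $\kappa_\pm$, and zero elsewhere.

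**Lemma 4.1.** *There is $v\in W_L$ with*

$$\|v\|\simeq1,\qquad A_L(v)\lesssim1+\frac{h_j^{-d}h_i^{d-2}}{\chi^2\phi(h_i/h)}.$$

*Outside the chosen children, $|v|$ equals the hat function $\zeta$ of the center of $\Omega$ on $\mathbb T_1$.*

*Proof.* We construct $\psi$, constant on fine cells and supported in the chosen children, with $|\psi|\le1$ and $\psi=\pm1$ on $\kappa_\pm$. For $d=3$, put $\psi=0$ on all other cells. For $d=2$, let a child have $N$ fine cells per side. At lattice distance $r$ from $\kappa_\pm$ in the maximum norm, put

$$\psi=\pm\Big(1-\frac{\log(1+r)}{\log(1+N/2)}\Big)_+.$$

In both cases, each marked cell contributes $O\big(h_i^{d-2}/\phi(h_i/h)\big)$ to $h^{d-2}\sum_F[\psi]^2$.

Set $v=\zeta\,(y-\psi z)$. By (2.1), $s(v)=0$. The energy bound follows from $|z|=1/\chi$. Finally, $\psi$ vanishes on at least half of $\Omega$, so $\|v\|\simeq1$. ∎

For $i=j$, the energy bound reads $A_L(v)\lesssim h_j^{-2}/\beta_j$.

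Call a cell $\kappa$ of level $\ell\le i$ *locked* if it contains a marked cell. Every rate in $S$ is positive on an open subset of it. Thus $Y$-valued polynomials satisfy

$$\|u\|_{L^\infty(\kappa)}^2\le O(\varepsilon)\,s_\kappa(u). \tag{4.1}$$

On levels $\ell\le j$, all cells are locked. There $A_\ell^{-1}=O(\varepsilon)$, and $A_\ell\le(1+O(\varepsilon))A_{\ell-1}$ on $V_{\ell-1}$. By (3.4) and (3.7), all our cycles satisfy

$$M_j\le2A_j^{-1}=O(\varepsilon)\qquad\text{for small }\varepsilon. \tag{4.2}$$

### 4.2. Two-level methods and V-cycles

Take $i=j$ and $v$ from Lemma 4.1. Since $\|M_{\rm ad}\|\le Ch^2+O(\varepsilon)$, we obtain

$$\sup C_V\gtrsim \frac{h^{-2}}{A_L(v)}\gtrsim\frac{H^2}{h^2}\,\beta_j.$$

For a V-cycle in either hierarchy, let $u_L=v,\ u_{L-1},\dots,u_j$ be the successive minimizers in (3.4). Then

$$E:=M_L^{-1}(v)=\sum_{\ell>j}r_\ell(u_\ell,u_{\ell-1})+M_j^{-1}(u_j).$$

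By (2.2), (3.7) and (4.2), we have $A_\ell(u_\ell)\le2\cdot3^{\ell-j}E$. The second inequality in (3.7) gives

$$\|u_\ell-u_{\ell-1}\|\lesssim h_j(\sqrt3/2)^{\ell-j}E^{1/2}.$$

Also $\|u_j\|^2\le O(\varepsilon)E$. Summing over $\ell$, we find $1\lesssim h_j^2E$ for small $\varepsilon$. Therefore $1/\lambda_{\min}\ge E/A_L(v)\gtrsim\beta_j$.

The argument also covers $M_{\rm hy}$, with $j=L-1$ and $M_j=A_j^{-1}$. This completes Theorem 3.1, Theorem 3.2(a), and the case $d=3$, $\gamma=1$ of Theorem 3.3.

### 4.3. Galerkin cycles

Let $\mu_\ell=\|M_\ell\|$ and $\widetilde\mu_\ell=\|\widetilde M_\ell\|$ be the $L^2$ operator norms. Apply (3.7) to the minimizer in (3.4) and use $A\le\widetilde M_{\ell-1}^{-1}$. This gives

$$\mu_\ell^{1/2}\le Ch_\ell+\widetilde\mu_{\ell-1}^{1/2}. \tag{4.3}$$

For $i=j=L-1$, we have $\widetilde\mu_j\le\|A_j^{-1}\|=O(\varepsilon)$, so $\mu_L\lesssim h^2$. Lemma 4.1 then gives $\sup\operatorname{cond}\gtrsim\min\{\chi^2,h^{-2}\}$ for every $\gamma$.

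Two entries of the table remain, and we may assume $n=1/(\chi h)\ge16$. Put $k=\lfloor\frac12\log_2n\rfloor\simeq\Lambda$ and $j=L-k$. Then $j\ge2$.

*The case $d=2$, $\gamma=1$.* Take $i=j+\lfloor k/2\rfloor$. Since $\chi^{-2}h_j^{-2}\ge n$, Lemma 4.1 gives $A(v)\lesssim\chi^{-2}h_j^{-2}/k$.

Let $u_\ell$ and $E$ be as in section 4.2. Summing (3.5) shows that $A(u_\ell)\le E$ and $\sum_{\ell>j}r_\ell(u_{\ell-1},u_\ell)\le E$. By (3.6) and Young's convolution inequality,

$$\sum_{\ell\ge j}h_\ell^{-2}\|v-u_\ell\|^2\lesssim\sum_{\ell>j}h_\ell^{-2}\|u_\ell-u_{\ell-1}\|^2\lesssim E.$$

For $j\le\ell\le i$, let $U_\ell$ be the union of the locked cells of level $\ell$. By (4.1), $\|u_\ell\|_{U_\ell}^2\le O(\varepsilon)E$. On the other hand, $|v|=\zeta$ on at least half of each such cell, and $\zeta\ge\frac14$ on $[\frac14,\frac34]^2$. Hence $\|v\|_{U_\ell}^2\gtrsim h_\ell^2h_j^{-2}$. Summing over these levels gives $E\gtrsim kh_j^{-2}$, and so $1/\lambda_{\min}\gtrsim\chi^2k^2$.

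*The case $d=3$, $\gamma=2$.* Take $i=L-1$. Since $\chi^{-2}hh_j^{-3}=8^{-k}n^2\ge1$, Lemma 4.1 gives $A(v)\lesssim\chi^{-2}hh_j^{-3}$.

Let $j\le\ell<L$. Each cell of $\mathbb T_j$ contains a locked cell of level $\ell$. Applying (2.3) and (4.1) on each cell of $\mathbb T_j$ gives, for small $\varepsilon$,

$$A_\ell\ge c_\ell I,\qquad c_\ell:=c\,h_\ell h_j^{-3}.$$

Consequently $\mu_\ell\le1/c_\ell$. Since $\widetilde M_\ell=2M_\ell-M_\ell A_\ell M_\ell$, we also have $\widetilde\mu_\ell\le2\mu_\ell-c_\ell\mu_\ell^2$.

Put $\nu_l=c_{j+l}\mu_{j+l}$, with $c_L$ defined by the same formula. For $0\le l<k$, (4.3) and concavity give

$$\nu_{l+1}\le\nu_l-\tfrac12\nu_l^2+C8^{-l/2}\le\frac l{l+2}\,\nu_l+\frac2{(l+2)^2}+C8^{-l/2}.$$

Multiplying by $(l+1)(l+2)$ and summing yields $\nu_k\lesssim1/k$. Thus

$$\frac1{\lambda_{\min}}\ge\frac{\|v\|^2}{\mu_LA(v)}\gtrsim\chi^2k,$$

which completes Theorem 3.3. ∎

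### 4.4. Two materials

We prove Theorem 3.2(b). Let $\Omega_\pm$ be the halves $\pm(x_1-\frac12)>0$. For $b\in S_\pm$, let $\sigma_b$ be any bounded function that is positive in $\Omega_\pm$ and zero in $\Omega_\mp$. It may be chosen smooth or piecewise constant. Assume $\chi>1$.

*Step 1: a scalar limit.* In $\Omega_\pm$, the kernel of $\Sigma$ within $Y$ is $Y_\pm=Y\cap S_\pm^\perp$. These spaces meet only in $0$, and $y\mp z\in Y_\pm$. Choose unit vectors $q_\pm\in Y_\pm$ that maximize $t=q_+\cdot q_-$. Then

$$\frac{\chi^2-1}{\chi^2+1}\le t<1,$$

and the orthogonal projection of $q_\pm$ onto $Y_\mp$ is $tq_\mp$. On $\Omega_\pm$, let $q=q_\pm$ and let $P$ be the pointwise projection onto $Y_\pm$.

For $\ell\ge1$, write $D_\ell=D_\ell^0+s$ and $A_\ell=D_\ell+C_\ell$. The operators $D_\ell^0$ and $C_\ell$ come from the Laplacian and act componentwise. Since $P$ commutes with $D_\ell^0$ and projects onto the kernel of $s$, we have $D_\ell^{-1}\to(D_\ell^0)^{-1}P$ as $\varepsilon\to0$.

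For scalar $f$, we have $PC_\ell(fq)=(C_\ell^tf)q$. Here $C_\ell^t$ is $C_\ell$ with the couplings across the interface multiplied by $t$. Therefore

$$K_\ell(fq)\to(K_\ell^tf)\,q,\qquad K_\ell^t=\big((1-\vartheta)I-\vartheta(D_\ell^0)^{-1}C_\ell^t\big)^m.$$

*Step 2: a transfer matrix.* Define $K^t$ in the same way on the unit lattice of $\mathbb R^d$, with interface $x_1=0$. Let $\mathcal X$ be the finite-dimensional space of piecewise $\mathbb Q_p$ functions that vanish for $|x_1|>m$ and are $1$-periodic in the other variables. With $Q$ the $L^2$ projection onto the lattice of width two, set

$$(T_tg)(x)=2\,\big(Q(K^t)^\top g\big)(2x).$$

The smoother enlarges supports by at most $m$ cells, so $T_t$ maps $\mathcal X$ into itself. It depends polynomially on $t$ and does not otherwise depend on the network.

The smoother $K^1$ of the Laplacian fixes constants. Hence $T_1$ preserves the integral over $\mathbb R\times(0,1)^{d-1}$, and $1$ is one of its eigenvalues. By continuity, the spectral radius of $T_t$ is at least $2^{(\alpha-1)/2}$ for $t$ close to $1$. This defines $\chi_0$.

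*Step 3: growth.* Fix the smallest $j$ with $(m+2)h_j\le\frac14$, and let $L>j$. Choose a unit vector $g\in\mathcal X$ with $\|T_t^{L-j}g\|^2\ge h^{1-\alpha}$. With $x_0$ the center of $\Omega$, put

$$f_L(x)=h^{-1}g\big((x-x_0)/h\big),\qquad f_{\ell-1}=Q_{\ell-1}(K_\ell^t)^\top f_\ell.$$

On level $\ell$, the influence of $\partial\Omega$ advances by at most $(m+2)h_\ell$. It therefore does not reach the cube $[\frac14,\frac34]^d$, where $f_j$ is the rescaled function $T_t^{L-j}g$. Thus

$$\|f_j\|^2\gtrsim h^{1-\alpha},\qquad\|f_L\|^2\lesssim h^{-1}.$$

Set $u_j=f_jq$ and $u_\ell=K_\ell u_{\ell-1}$. Since $s(u_j)=0$ and $j$ is fixed, (3.4) gives

$$M_L^{-1}(u_L)\le R_j^{-1}(u_j)\lesssim\|f_j\|^2.$$

This also holds for $\vartheta=1$. Indeed, a checkerboard change of signs turns $A_\ell$ into $2D_\ell-A_\ell$, and $A_\ell\gtrsim h_\ell^2D_\ell$. So every $R_\ell$ is positive definite, and $R_j^{-1}\lesssim D_j$ on the fixed level $j$.

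As $\varepsilon\to0$, $u_L$ tends to $Fq$, where $F=K_L^t\cdots K_{j+1}^tf_j$ and $(F,f_L)=\|f_j\|^2$. The function $f_L$ is supported in the layer $U=\{|x_1-\frac12|\le mh\}$. Hence $\|F\|_U^2\gtrsim h\|f_j\|^4$.

On the interface, the traces $F_\pm$ satisfy

$$|[Fq]|^2=F_+^2+F_-^2-2tF_+F_-\ge(1-t)(F_+^2+F_-^2).$$

The Friedrichs inequality on each half of $U$ then gives $a_L(Fq)\gtrsim(1-t)h^{-2}\|F\|_U^2$. We conclude that

$$\liminf_{\varepsilon\to0}\lambda_{\max}\ge\liminf_{\varepsilon\to0}\frac{a_L(u_L)}{M_L^{-1}(u_L)}\gtrsim(1-t)\,h^{-1}\|f_j\|^2\gtrsim(1-t)\,h^{-\alpha}.\qquad∎$$

## 5. Conclusions

On uniform meshes, one constant of the network determines, up to fixed factors, the worst case of the two-level methods with $H=2h$ and of all Galerkin cycles. For exchange among $G$ groups, the two-level price is $G^2$, until it reaches $h^{-2}$. No fixed number of smoothing steps makes the rediscretized V-cycle robust for arbitrary rates. Continuous coarse spaces with cycle index three restore the two-level order.

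Some questions remain for the rediscretized V-cycle. In two dimensions, our bounds for $1/\lambda_{\min}$ differ by a logarithm. Divergence is proved only for Jacobi smoothing, and $\chi_0$ is not explicit. In particular, our results do not contradict the experiments in [14], which use at most five groups.

## References

1. D. N. Arnold, An interior penalty finite element method with discontinuous elements, SIAM J. Numer. Anal. 19 (1982).
2. A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990).
3. S. S. Bhattacharjee, Parameter-robust subspace correction with multiple semidefinite penalties, arXiv:2608.30265.
4. J. H. Bramble and J. Xu, Some estimates for a weighted $L^2$ projection, Math. Comp. 56 (1991).
5. S. C. Brenner, Poincaré–Friedrichs inequalities for piecewise $H^1$ functions, SIAM J. Numer. Anal. 41 (2003).
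6. A. Budiša, X. Hu, M. Kuchta, K.-A. Mardal and L. Zikatanov, Algebraic multigrid methods for metric-perturbed coupled problems, arXiv:2305.06073.
7. V. Dobrev, R. Lazarov, P. Vassilevski and L. Zikatanov, Two-level preconditioning of discontinuous Galerkin approximations of second-order elliptic equations, Numer. Linear Algebra Appl. 13 (2006).
8. M. Dryja and P. Krzyżanowski, A massively parallel nonoverlapping additive Schwarz method for discontinuous Galerkin discretization of elliptic problems, Numer. Math. 132 (2016).
9. X. Feng and O. Karakashian, Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems, SIAM J. Numer. Anal. 39 (2001).
10. O. Karakashian and F. Pascal, A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems, SIAM J. Numer. Anal. 41 (2003).
11. T. Kolev, J. Xu and Y. Zhu, Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients, arXiv:1411.7092.
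12. R. Kornhuber and H. Yserentant, Multilevel methods for elliptic problems on domains not resolved by the coarse grid, Contemp. Math. 180 (1994).
13. Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov, Robust subspace correction methods for nearly singular systems, Math. Models Methods Appl. Sci. 17 (2007).
14. J. P. Lucero Lorca and G. Kanschat, Multilevel Schwarz preconditioners for singularly perturbed symmetric reaction-diffusion systems, arXiv:1811.03839.
15. G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. 49 (2012).
16. R. Scheichl, P. Vassilevski and L. Zikatanov, Multilevel methods for elliptic problems with highly varying coefficients on nonaligned coarse grids, SIAM J. Numer. Anal. 50 (2012).
17. G. W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989).
18. M. J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res. 38 (1990).
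19. P. Vassilevski, Multilevel Block Factorization Preconditioners, Springer, 2008.
20. M. H. Wong, The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations, arXiv:2607.23391.
21. J. Xu and L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, J. Amer. Math. Soc. 15 (2002).
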